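# Collapse: Per-Chunk Weight Averaging Can Erase What a Factorised Network Has Learnt

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-chunk weight averaging trains a network on a stream of identically distributed chunks and predicts with the mean of the end-of-chunk weights. Lee and Storkey (2024) showed that it approximates offline learning in linear regression and left the case of neural networks open. We show how far such a guarantee can extend. Take a two-layer linear network with at least two inputs and two outputs, trained by gradient flow on the square loss for a fixed time per chunk. If the data have a positive continuous density and finite variance, then the averaged weights converge almost surely to *zero*. This holds for every width, every chunk size and almost every initialisation. It also holds for a low-rank adapter followed by a smooth leaky activation and, provided the weights remain uniformly integrable, for an attention head. For Gaussian linear regression with a sufficiently wide network trained to convergence, we find when the collapse happens. With $k$ chunks of size $S\to\infty$, averaging matches offline learning if $k\ll S$, is consistent if $k\ll S^2$, and tends to the zero predictor if $k\gg S^2$.

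## 1 Introduction

When a network learns from one chunk of data after another, for how long is it safe to keep averaging its weights? The question comes from continual learning (CL). Lee and Storkey (2024) isolated the *chunking* sub-problem of CL, in which chunks are identically distributed but cannot be revisited. In their experiments it caused about half of the gap to offline learning, and the CL methods they tested did no better on it than plain SGD. What did help was predicting with the mean of the weights reached at the end of each chunk.

They explain this success for linear regression. Their Theorem 1 bounds the distance between the averaged weights and the offline Bayesian solution, and it allows exponentially many chunks in the chunk size. They expect the error to settle as more chunks arrive, and they pose the extension to neural networks as an open problem.

We study what happens when the trained matrix is written as a product $UV$, as it is in two-layer linear networks, low-rank adapters (Hu et al., 2022) and attention heads. In the linear case, trained to convergence on large chunks, this change leaves every end-of-chunk predictor exactly as it was. Nevertheless, the averaged weights now converge to zero. Moving from the solution of one chunk to that of the next slightly rotates the hidden units, and these rotations accumulate until the weights cancel. This needs no distribution shift, mini-batch noise, weight decay or discretisation error.

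Our contributions, all for gradient flow on the square loss, are:

- **A collapse theorem.** For a smooth network that depends identifiably on a product $UV$ with at least two rows and columns, and data with a positive continuous density, the averaged weights tend to zero from almost every initialisation, unless the weights fail to be uniformly integrable (Theorem 1).
- **Networks for which stability is proved.** We verify uniform integrability for two-layer linear networks and for adapters with a smooth leaky activation (Theorem 2). In Gaussian linear regression it follows that no deterministic averaging schedule is consistent at a fixed chunk size $S\ge d$, where $d$ is the input dimension (Corollary 3).
- **The sharp number of chunks.** In Gaussian linear regression with a sufficiently wide two-layer network trained to convergence, averaging is consistent for $k\ll S^2$ and collapses for $k\gg S^2$ (Theorem 4).

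## 2 Preliminaries and Related Work

Averaging estimators fitted on separate parts of a dataset is well understood when the parameters are identifiable (Zhang et al., 2013; Rosenblatt and Nadler, 2016; Dobriban and Sheng, 2021). Averaging along one run goes back to Polyak and Juditsky (1992) and is widely used for networks (Izmailov et al., 2018). Dereich and Kassing (2023) prove that it remains effective near a manifold of minimisers, for decaying step sizes and on the event that the iterates converge. In the chunking setting each chunk is trained on equally hard, so the weights keep moving.

The closest work on this movement is by Pashakhanloo and Koulakov (2023). Using a diffusion approximation and simulations, they find that SGD rotates the hidden layer of a two-layer linear autoencoder with weight decay. Li et al. (2022), building on Katzenberger (1991), derive slow dynamics on a manifold of minimisers in the limit of small step size. It is also known that networks may need aligning before they are merged (Ainsworth et al., 2023; Singh, 2026), and alignments can be tracked along a run (Sweeney, 2026). So rotational drift is a known phenomenon. What we add is a proof that exact gradient flow on i.i.d. chunks produces enough of it to destroy the average, at every chunk size and from generic initial weights, together with the time this takes. We know of no earlier theorem of this kind.

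Several ingredients come from other work. The conservation law we use appears in Du et al. (2018), and Min et al. (2021) deduce exponential convergence from it. Gunasekar et al. (2017) observed that gradient flow on a factorisation is path dependent. Marcotte et al. (2023) computed the Lie algebra generated by the gradient fields in order to count conservation laws. Our irreducibility argument follows the control-theoretic approach to Markov chains (Jakubczyk and Sontag, 1990; Meyn and Tweedie, 2009). The fact that a symmetric stationary law has a useless mean is familiar from label switching in mixture models (Stephens, 2000).

## 3 The Factorised Chunking Setting

A learner sees chunks $C_1,C_2,\dots$, each made of $S\ge1$ fresh i.i.d. examples $(x,y)$. Throughout, $(x,y)$ has a continuous and everywhere positive density. The network is $f(x;B)$, where $f$ is smooth and
$$B=UV,\qquad U\in\mathbb R^{m\times h},\quad V\in\mathbb R^{h\times d}.$$
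Only $U$ and $V$ are trained. We collect them as $\theta=[\,V\ \ U^\top]$, which has one row per hidden unit, and write $|\cdot|$ for the Frobenius norm.

The weights $\theta_t$ are obtained from $\theta_{t-1}$ by running gradient flow for time $T>0$ on
$$L_t=\frac1{2S}\sum_{(x,y)\in C_t}|f(x;UV)-y|^2 .$$
The case $T=\infty$ means training to convergence. A *schedule* is a deterministic probability vector $w=(w_1,\dots,w_k)$, and it gives the averaged weights $\bar\theta_w=\sum_t w_t\theta_t$. Mean weight averaging is $w_t=1/k$, for which we write $\bar\theta_k$. Exponential moving averages and tail averages are other schedules. We write $\bar B_w$ and $\bar B_k$ for the product of the averaged $U$ and the averaged $V$.

Let $D=V_0V_0^\top-U_0^\top U_0$. We use three conditions on the architecture and the initial weights.

- **Non-degeneracy:** $\operatorname{rank}D=\operatorname{rank}\theta_0$. At every width this holds for almost every $\theta_0$. It also holds whenever $U_0=0$, the usual initialisation of an adapter.
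- **Shape:** either $d,m\ge2$, or $d\ge2$ and $U_0=0$. The second option covers scalar regression.
- **Width** (needed only for $T=\infty$): $D$ has $d$ positive eigenvalues or $m$ negative eigenvalues. This holds for almost every $\theta_0$ if $h\ge d+m-1$. It also holds if $U_0=0$ and $V_0$ has rank $d$.

Finally, the *Gaussian linear case* is $f(x;B)=Bx$, with $x\sim\mathcal N(0,\Sigma)$ and $y=B^*x+\sigma\varepsilon$. Here $\Sigma\succ0$, $\sigma>0$ and $\varepsilon$ is an independent standard Gaussian vector. For $S\ge d$, let $\hat B_t$ be the least squares solution on $C_t$.

## 4 Analysis of Per-Chunk Weight Averaging

Call $f$ *identifiable* if, for every $B$ and every $\Delta\neq0$, there is an $x$ with $\partial_Bf(x;B)[\Delta]\ne0$. One example is an adapter $\psi((W_0+B)x)$, where the frozen layers $\psi$ have an injective Jacobian. Another is an attention head $\sum_i\operatorname{softmax}_i(x_0^\top Bx_i)\,x_i$ with at least two context tokens.

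**Theorem 1** (proved in Appendix B). *Let $f$ be identifiable, $T<\infty$ and $S\geq 1$, and assume the non-degeneracy and shape conditions. If the weights $(\theta_t)_{t\ge0}$ are uniformly integrable, then*
$$\bar\theta_k\to0\quad\text{almost surely}.$$
*Moreover, $\mathbb E|\bar\theta_w|\to0$ along every sequence of schedules with $\max_tw_t\to0$.*

For an adapter, this says that averaging eventually returns the frozen model. Uniform integrability is a stability requirement on training, and it follows from $\sup_t\mathbb E|\theta_t|^r<\infty$ for some $r>1$. The next result proves it in two cases.

**Theorem 2** (proved in Appendix C). *Assume the non-degeneracy and shape conditions. The conclusions of Theorem 1 hold for every $S\ge1$, with no stability assumption, in each of these cases:*

1. *$T<\infty$, $\mathbb E(|x|^2+|y|^2)<\infty$ and $f(x;B)=\phi((W_0+B)x)$. Here $W_0$ is frozen, and $\phi$ is a smooth coordinatewise activation whose derivative lies between two positive constants.*
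2. *$T=\infty$, in the Gaussian linear case, under the width condition.*

The first case includes two-layer linear networks of every width. The second includes $S<d$, where each chunk is interpolated.

The second case also allows a direct comparison with Lee and Storkey (2024). For $S\ge d$ we have $U_tV_t=\hat B_t$, so the end-of-chunk predictors are the ones that they average. For $S\ge d+2$, the expected excess loss of $\frac1k\sum_t\hat B_t$ is
$$\frac{\sigma^2md}{2k(S-d-1)},\tag{1}$$
which tends to zero as $k$ grows. Averaging the factors of the same predictors sends them to zero instead, and changing the schedule cannot restore consistency.

**Corollary 3** (proved in Appendix C). *In case 2 of Theorem 2, fix $S\ge d$ and let $B^*\ne0$. Then*
$$\inf_{k,\,w}\ \mathbb E\min\{1,|\bar B_w-B^*|\}>0 .$$

### 4.1 Why the Weights Rotate

Let $g=\nabla_BL_t$. Gradient flow is $\dot U=-gV^\top$ and $\dot V=-U^\top g$, which can be written as
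$$\dot\theta=-\theta\hat g,\qquad \hat g=\begin{pmatrix}0&g^\top\\ g&0\end{pmatrix}.\tag{2}$$
Put $\eta=\operatorname{diag}(I_d,-I_m)$ and let $G$ be the identity component of the group $\{\Lambda:\Lambda\eta\Lambda^\top=\eta\}$. The matrices $\hat g$ lie in the Lie algebra of $G$. So training stays on the orbit $\theta_0G$, and $\theta\eta\theta^\top=D$ is conserved.

The matrices $\hat g$ do not commute. Taking $B$ around a small loop therefore restores the function but turns the weights, by an amount proportional to the enclosed area. For $m=1$ the updates are Lorentz boosts and this is the Thomas–Wigner rotation.

Sampling noise keeps taking $B$ around such loops, and we show that the weights consequently forget their starting point on the orbit. In a suitable hidden basis, the orbit also contains copies of the network in which any chosen hidden unit has its sign reversed. The stationary law cannot favour one copy over another, so its mean is zero.

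## 5 The Number of Chunks Before Collapse

Theorem 1 gives no rate. In the Gaussian linear case we can determine how the time to collapse depends on the chunk size.

**Theorem 4** (proved in Appendix D). *Consider the Gaussian linear case with $T=\infty$, under the non-degeneracy, shape and width conditions. There are constants $C$ and $S_0$, depending only on $\theta_0,B^*,\Sigma$ and $\sigma$, such that for all $S\ge S_0$,*
$$\mathbb E\Big|\bar B_k-\frac1k\sum_{t=1}^k\hat B_t\Big|^2\le C\Big(\frac{k^2}{S^4}+\frac1{S^2}\Big)\qquad\text{for }k\le S^2,\tag{3}$$
$$\mathbb E|\bar B_k|^2\le C\Big(\frac{S^4}{k^2}+\frac1{S^2}\Big)\qquad\text{for all }k.\tag{4}$$

Combining these bounds with (1) gives three regimes as $S\to\infty$.

| Number of chunks | Expected excess loss of mean weight averaging |
|---|---|
| $k=o(S)$ | $(1+o(1))\,\sigma^2md/(2kS)$, as for offline least squares |
| $k=o(S^2)$ | tends to $0$ |
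| $k/S^2\to\infty$ | tends to $\frac12\operatorname{tr}(B^*\Sigma B^{*\top})$, as for the zero predictor |

So, when $B^*\neq0$, a guarantee like that of Lee and Storkey (2024) extends to this network for $o(S^2)$ chunks and is false for $\omega(S^2)$ chunks. The exponent has a simple source. Consecutive solutions differ by about $S^{-1/2}$, so each chunk encloses an area of about $1/S$. These areas have mean zero to leading order, so about $S^2$ of them are needed to make a full turn.

## 6 Conclusions

We have shown that the success of per-chunk weight averaging depends on how the model is parameterised. In Gaussian linear regression, the same sequence of predictors has a consistent average when stored as one matrix and a vanishing average when stored as two factors. With large chunks the factorised network first gains the full benefit of averaging, and then loses it after about $S^2$ chunks. A theory of weight averaging that covers such networks must therefore limit the number of chunks averaged, or account for the rotation of the hidden units. In the Gaussian linear case with $S\ge d+2$, multiplying the factors before averaging is enough.

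## A Limitations

We treat gradient flow on the square loss with noisy labels. Finite step sizes, cross-entropy and nonlinearities placed between $U$ and $V$ are not covered. For attention heads, uniform integrability is assumed and not proved.

The time to collapse is found only in the setting of Theorem 4, and in other settings it may be much longer. The constants in that theorem depend on the dimensions and the initialisation. The range $k=o(S)$ is shown to be sufficient for matching offline learning, but we do not prove it necessary. None of our results contradicts the ResNet experiments of Lee and Storkey (2024).

## B Proof of Theorem 1

We use the following form of Nagumo's (1942) theorem. Let $v$ be a smooth vector field and $\mathcal K$ a closed set. If every point $p\in\mathcal K$ lies on a $C^1$ curve in $\mathcal K$ with velocity $v(p)$ at $p$, then the flow of $v$ preserves $\mathcal K$.

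The flow (2) exists for all time, because $\int|\dot\theta|^2$ is at most the initial loss. It keeps the columns of $\theta$ in the column space of $\theta_0$, and it commutes with orthogonal changes of the hidden basis. By non-degeneracy, we may therefore change basis and delete the units that are always zero, so that $D$ is diagonal and invertible. We do this in all the appendices, ignoring the trivial case $\theta_0=0$.

Let $\mathcal O=\theta_0G$. The Lie algebra of $G$ is $\mathfrak g=\{\Theta\eta:\Theta^\top=-\Theta\}$. Let $\mathfrak p=\{\hat g:g\in\mathbb R^{m\times d}\}$.

**Lemma 5.** *The orbit $\mathcal O$ is a closed connected submanifold with tangent spaces $\theta\mathfrak g$, and $\mathfrak g=\mathfrak p+[\mathfrak p,\mathfrak p]$. Under the shape condition, for each $i$ there is a diagonal sign matrix $\Gamma$ with $\Gamma_{ii}=-1$ and $\Gamma\mathcal O=\mathcal O$.*

*Proof.* Every point of the closed set $\{\theta:\theta\eta\theta^\top=D\}$ has full row rank, so this set is a submanifold. Its tangent vectors at $\theta$ are the matrices $N\eta$ with $\theta N^\top$ antisymmetric. Given such an $N$, put $\theta^+=\theta^\top(\theta\theta^\top)^{-1}$ and
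$$\Theta=\theta^+N-N^\top\theta^{+\top}+\theta^+\theta N^\top\theta^{+\top}.$$
Then $\Theta$ is antisymmetric and $\theta\Theta=N$. So the tangent space is $\theta\mathfrak g$. The orbits of $G$ are therefore open in the level set, and hence are its connected components.

Next,
$$[\hat g,\hat g']=\operatorname{diag}(g^\top g'-g'^\top g,\ gg'^\top-g'g^\top).$$
Taking $g,g'$ to be matrix units in a common row or column gives a basis of $\mathfrak{so}(d)\oplus\mathfrak{so}(m)$. This space and $\mathfrak p$ together span $\mathfrak g$.

Finally, the rows of $\theta_0$ are orthogonal and non-null for the form $\eta$. Extend them to an $\eta$-orthogonal basis, which has $d$ positive and $m$ negative vectors. By the shape condition, the basis contains a second vector of the same sign as row $i$. (If $U_0=0$, all rows are positive.) Rotation by $\pi$ in the plane of these two vectors belongs to $G$. It negates both and fixes the other basis vectors, so it sends $\theta_0$ to $\Gamma\theta_0$ for a sign matrix with $\Gamma_{ii}=-1$. Thus $\Gamma\mathcal O=\Gamma\theta_0G=\mathcal O$. ∎

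The weights form a Markov chain on $\mathcal O$, whose kernel we call $P$. The end-of-chunk weights are a smooth function of the starting weights and the data, so $P$ is Feller.

**Lemma 6.** *For every compact $\mathcal C\subset\mathcal O$ there are $n\ge1$, $\epsilon>0$ and a probability measure $\nu$ with $P^n(\theta,\cdot)\ge\epsilon\nu$ for all $\theta\in\mathcal C$.*

*Proof.* **Step 1: small moves.** Fix the inputs of a chunk, and let its labels be the current predictions plus a vector $z$. At $z=0$ training leaves $\theta$ unchanged, and we call such a chunk *idle*.

Let $J$ be the Jacobian in $\theta$ of the predictions on the chunk. Linearising the flow gives $\dot u=-J^\top(Ju-z)/S$. So at $z=0$ the derivative of the end point in $z$ is
$$J^\top\chi(JJ^\top),\qquad \chi(\lambda)=\frac{1-e^{-T\lambda/S}}{\lambda}>0,$$
with $\chi(0)=T/S$. Its range is that of $J^\top$. This range is contained in $\theta\mathfrak p$, and it contains $\theta\hat g$ for all $g=\partial_Bf(x;B)^\top z'$ with $x$ an input of the chunk.

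By identifiability, such matrices $g$ span $\mathbb R^{m\times d}$ as $x$ and $z'$ vary. Composing finitely many of these chunks, we obtain the following.

> (∗) For each $\theta\in\mathcal O$ there is a smooth family of finite chunk sequences, indexed by $z$ and by the starting point. At $z=0$ it acts as the identity. At $(\theta,0)$, the derivative of its end point in $z$ has range $\theta\mathfrak p$.

**Step 2: reachable points are dense.** Let $\mathcal K$ be the closure of the set reachable from a given point by finitely many chunks. By continuity, training on any chunk maps $\mathcal K$ into itself. By (∗) and Nagumo's theorem, $\mathcal K\exp(\hat g)\subset\mathcal K$ for every $g$. Since $\mathfrak p$ generates $\mathfrak g$, these exponentials generate $G$. Hence $\mathcal K=\mathcal O$.

**Step 3: some data give full rank.** Start from $\theta_0$ and consider the derivative of $\theta_n$ with respect to the data. Let $r$ be its largest rank over all $n$ and all data, and suppose this is attained with $n=n_0$. The rank is constant near data attaining it, so a neighbourhood of those data is mapped onto an $r$-dimensional submanifold $\mathcal N$.

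For $\theta\in\mathcal N$, append the chunks of (∗). The resulting derivative has range $T_\theta\mathcal N+\theta\mathfrak p$, so maximality gives $\theta\mathfrak p\subset T_\theta\mathcal N$. Thus the fields $\theta\mapsto\theta\hat g$ are tangent to $\mathcal N$, and so are their brackets. By Lemma 5, $r=\dim\mathcal O$.

Choose $r$ data coordinates in which the derivative is invertible. Replacing these coordinates by the end point is a local diffeomorphism of the space of starting points and data. The data density is continuous and positive. A change of variables therefore gives an open neighbourhood $O$ of $\theta_0$, a number $\epsilon_0>0$ and a probability measure $\nu$ with $P^{n_0}(\theta,\cdot)\ge\epsilon_0\nu$ for all $\theta\in O$.

**Step 4: uniformity.** The function $P^n(\cdot,O)$ is lower semicontinuous. It is positive exactly at the points from which some $n$ chunks lead into $O$. These open sets increase with $n$, because we can append an idle chunk, and they cover $\mathcal O$ by Step 2. So one of them contains $\mathcal C$, and then $\inf_{\mathcal C}P^n(\cdot,O)>0$. Combining this with Step 3 proves the lemma. ∎

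**The stationary law.** Let $\lambda,\lambda'$ be initial laws for which the families $(\lambda P^t)$ and $(\lambda'P^t)$ are tight. We claim that their total variation distance $\delta_t$ tends to zero.

The sequence $\delta_t$ is non-increasing, so suppose that $\delta_t\ge\delta>0$ for all $t$. Write $\lambda P^t-\lambda'P^t=\delta_t(\lambda_+-\lambda_-)$ for probability measures with $\delta_t\lambda_+\le\lambda P^t$ and $\delta_t\lambda_-\le\lambda'P^t$. Choose a compact set outside which all the laws $\lambda P^t,\lambda'P^t$ have mass at most $\delta/2$. Both $\lambda_\pm$ give this set mass at least $1/2$. Lemma 6 then gives $\delta_{t+n}\le(1-\epsilon/2)\delta_t$ for every $t$, a contradiction.

The laws of $\theta_t$ are tight by uniform integrability, and $\mathcal O$ is closed. The Krylov–Bogolyubov theorem gives a stationary law $\pi$, which has a finite first moment by Fatou's lemma. By the claim, $\pi$ is unique and the law of $\theta_t$ converges to it in total variation.

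Each $\Gamma$ from Lemma 5 preserves $\mathcal O$ and commutes with training. By uniqueness it preserves $\pi$. Every row of $\theta$ is negated by some $\Gamma$, so $\int\theta\,d\pi=0$.

**Convergence of the averages.** Since $\pi$ is unique, the stationary chain is ergodic. By Birkhoff's theorem, it satisfies $\bar\theta_k\to0$ almost surely. This event is shift-invariant, so convergence in total variation shows that it also has probability one from $\theta_0$.

For general schedules, take $\varphi$ with $|\varphi|\le1$ and $\int\varphi\,d\pi=0$. Applying the claim to $(1+\varphi)\pi$ and $\pi$ shows that the stationary autocovariance $\varrho(j)$ of $\varphi$ tends to zero. In the stationary chain, for every $n$,
$$\mathbb E\Big(\sum_tw_t\varphi(\theta_t)\Big)^2\le(2n+1)\max_tw_t+\sup_{j>n}|\varrho(j)|.$$
So the left side tends to zero as $\max_tw_t\to0$. The same holds from $\theta_0$: discard the first $n$ terms, whose weight is at most $n\max_tw_t$, and use convergence in total variation. Finally, apply this to truncations of the entries of $\theta$ and use uniform integrability. This completes the proof. ∎

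## C Proof of Theorem 2 and Corollary 3

Write $N=|\theta|^2$ and $K_\theta(g)=gV^\top V+UU^\top g$. Direct calculation from (2) gives
$$\dot B=-K_\theta(g),\qquad \dot N=-4\langle g,B\rangle,\qquad |\theta^\top\theta|^2=|D|^2+4|B|^2 .$$
Consequently, on $\mathcal O$,
$$2|B|\le N\le C(1+|B|),\qquad \|K_\theta\|\le N.\tag{5}$$
Let $X$ and $Y$ hold the inputs and labels of a chunk as columns. In this appendix constants may depend on $S$ and $T$.

### C.1 Finite Training Time

The network in case 1 is identifiable because $\phi'>0$, so we only need a moment bound. Put $b=|BX|$ and $\zeta=1+|X|^2+|Y|^2$. If $c\le\phi'\le C$, then for all scalars $u,s,y$,
$$\phi'(u+s)\,(\phi(u+s)-y)\,s\ \ge\ c^2s^2-C|s|\,|\phi(u)-y|.$$
Summing over coordinates and examples, and using $|g|\le C|X|(b+\sqrt\zeta)$, we get
$$\dot N\le-c_1b^2+C_1\zeta,\qquad |\dot b|\le C_1N\zeta\,(b+\sqrt\zeta).\tag{6}$$

Since $x$ has a density, $\sup_{|u|=1}\mathbb P(|u^\top x|\le a)\to0$ as $a\to0$. We can therefore fix $a,A>0$ so that
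$$\mathcal E=\{\zeta\le A,\ b(0)\ge a|B(0)|\}$$
has probability at least $1/2$, whatever the starting weights.

Suppose that $\mathcal E$ holds and $N(0)$ exceeds a large constant. Then $b(0)\ge cN(0)$ by (5), and $N\le2N(0)$ on $[0,T]$ by (6). The second inequality in (6) keeps $b\ge b(0)/2$ for a time $c'/N(0)\le T$. Hence $\int_0^Tb^2\ge c''N(0)$.

Integrating the first inequality in (6), we obtain for some $\rho\in(0,1)$ and all starting weights
$$N(T)\le(1-\rho\mathbf 1_{\mathcal E})N(0)+C\zeta.\tag{7}$$
Thus $\mathbb E|\theta_t|^2\le(1-\rho/2)\,\mathbb E|\theta_{t-1}|^2+C$. The second moments are bounded, and Theorem 1 applies.

### C.2 Training to Convergence

We have $VV^\top\succeq D$ and $U^\top U\succeq-D$. The width condition therefore gives $\kappa>0$ such that $V^\top V\succeq\kappa I$ throughout $\mathcal O$, or $UU^\top\succeq\kappa I$ throughout $\mathcal O$. In either case $K_\theta\succeq\kappa$.

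**The limit map is smooth.** Restrict to chunks for which $X$ has full rank, an open set of probability one. Up to an additive constant, the loss is $\frac12|R|^2$ with $R=BZ-Y'$, where $Z$ has full column rank. For $S<d$ take $(Z,Y')=(X,Y)/\sqrt S$. For $S\ge d$ take $Z$ to be the Cholesky factor of $XX^\top/S$ and $Y'=\hat B_tZ$. The flow becomes the polynomial system
$$\dot\theta=-\theta\,\widehat{RZ^\top},\qquad \dot R=-K_\theta(RZ^\top)Z .$$
So $|R|$ decays at rate at least $\kappa\,\sigma_{\min}(Z)^2$, and $\theta$ converges to a point $\theta_\infty\in\mathcal O$. For $S\ge d$ the limit has $B=\hat B_t$.

For complex $(\theta,Z)$ near the real point $(\theta_\infty,Z)$, the linear map $R\mapsto K_\theta(RZ^\top)Z$ still has a uniformly positive Hermitian part. Complex solutions starting close enough to $(\theta_\infty,0)$ thus have exponentially decaying $R$ and move $\theta$ by $O(|R(0)|)$. They stay in the neighbourhood and converge uniformly. By Weierstrass's theorem their limit is holomorphic in the initial point and in $Z$, and the derivatives converge too.

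Composing with the flow over a finite time shows that the end-of-chunk map is smooth. In Step 1 of Lemma 6, the derivative becomes the pseudo-inverse of $J$, which has the same range as $J^\top$. The proof of Theorem 1 therefore applies, and it remains to bound a moment.

**The moment bound.** We use that $\mathbb E\,\sigma_{\min}(X)^{-s}<\infty$ for $0<s<|d-S|+1$. Indeed, for a standard Gaussian matrix, $\sigma_{\min}^{-2}$ is at most a sum of $\min(d,S)$ inverse $\chi^2_{|d-S|+1}$ variables.

If $S\ge d$, then (5) gives $|\theta_t|^2\le C(1+|Y|/\sigma_{\min}(X))$. By Hölder's inequality, $\sup_t\mathbb E|\theta_t|^{3/2}<\infty$.

If $S<d$, then $\dot N=-4\langle R,R+Y'\rangle$. This is positive only when $|R|\le|Y'|$, and it is then at most $4|Y'||R|$. By the decay of $|R|$, the total increase of $N$ is at most $\zeta'=4|Y|^2/(\kappa\,\sigma_{\min}(X)^2)$. Applying (7) to the first unit of time gives
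$$N(\infty)\le(1-\rho\mathbf 1_{\mathcal E})N(0)+C\zeta+\zeta'.$$
Here $\mathbb E\zeta'^{\,3/4}<\infty$, again by Hölder's inequality. Raising to the power $3/4$ and using subadditivity gives $\mathbb E|\theta_t|^{3/2}\le(1-\rho')\,\mathbb E|\theta_{t-1}|^{3/2}+C$ for some $\rho'>0$. This proves Theorem 2. ∎

### C.3 Proof of Corollary 3

By Theorem 2, there is $\delta>0$ such that $\max_tw_t\le\delta$ implies $\mathbb E|\bar\theta_w|\le\frac12|B^*|^{1/2}$. For such schedules, $|\bar B_w|\le\frac12|\bar\theta_w|^2\le\frac12|B^*|$ with probability at least $1/2$.

Now suppose that $w_t>\delta$ for some $t$. By (5), $|\theta_s|\le C(1+|\hat B_s|)^{1/2}$, and these bounds are i.i.d. and integrable. By Markov's inequality there is a constant $A$ such that $\sum_{s\ne t}w_s|\theta_s|\le A$ on an event of probability at least $1/2$ that is independent of $\hat B_t$. On this event,
$$|\bar B_w|\ge\delta^2|\hat B_t|-2AC(1+|\hat B_t|)^{1/2}-A^2 .$$
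The right side exceeds $|B^*|+1$ once $|\hat B_t|$ exceeds a fixed constant, which happens with a fixed positive probability. ∎

## D Proof of Theorem 4

We use a standard consequence of the maximum principle and the Fredholm alternative. Let $\mathcal A$ be a second-order elliptic operator with smooth coefficients on a compact connected manifold, with $\mathcal A1=0$. For each smooth $\varphi$, there is a unique constant $\bar\varphi$ such that $\mathcal AF=\varphi-\bar\varphi$ has a smooth solution $F$.

In this appendix constants do not depend on $S$ or $k$, and $\|\cdot\|_4$ is the $L^4$ norm.

### D.1 Separating the Predictor from the Rotation

For $b\in\mathbb R^{m\times d}$, define a vector field on $\mathcal O$ by
$$H_b(\theta)=\theta\,\widehat{K_\theta^{-1}b}.$$
It moves $B$ with velocity $b$, and $|H_b|^2=\langle b,K_\theta^{-1}b\rangle\le|b|^2/\kappa$. In particular its flow is complete. Training satisfies $\dot\theta=H_{\dot B}(\theta)$.

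Let $\mathcal M=\{\theta\in\mathcal O:UV=B^*\}$, which is a compact submanifold by (5). Flowing along $H_e$ for unit time gives a diffeomorphism $(\mu,e)\mapsto\exp(H_e)\mu$ from $\mathcal M\times\mathbb R^{m\times d}$ onto $\mathcal O$. So $\mathcal M$ is connected, and we can write
$$\theta_t=\exp(H_{e_t})\mu_t,\qquad e_t=\hat B_t-B^*,\qquad |\theta_t-\mu_t|\le\kappa^{-1/2}|e_t| .\tag{8}$$

Let $\hat\Sigma_t=XX^\top/S$ for chunk $t$, and put $c_t=(e_t,\hat\Sigma_t-\Sigma)$. The $c_t$ are i.i.d. Given $\hat\Sigma_t$, the rows of $e_t$ are independent with law $\mathcal N(0,\sigma^2\hat\Sigma_t^{-1}/S)$. For each fixed $r$ and large $S$, we have $\mathbb E|\hat\Sigma_t^{-1}|^r=O(1)$ and $\mathbb E|c_t|^r=O(S^{-r/2})$.

For $t\ge2$,
$$\mu_t=\Psi(\mu_{t-1};c_{t-1},c_t),$$
where $\Psi$ is smooth by Appendix C.2. The map $\Psi(\cdot\,;c,c')$ transports $\mu$ along a closed loop in $z=B-B^*$. The loop goes straight from $0$ to $e$, follows training from $e$ to $e'$, and returns straight to $0$.

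### D.2 The Rotation Caused by One Chunk

Fix $\mu\in\mathcal M$. The operator $Q:b\mapsto K_\mu(b\Sigma)$ is self-adjoint and positive for the inner product $\langle b,b'\Sigma\rangle$. Take coordinates in an eigenbasis that is orthonormal for this inner product. Let $\lambda_i>0$ be the eigenvalues and $H_i$ the fields $H_b$ of the basis vectors.

Put $\ell=|e|+|e'|$ and $\epsilon=|c|+|c'|$, and suppose that $\epsilon$ is small. During training, $z-e'$ decays exponentially and $\theta$ stays within $O(\ell)$ of $\mu$. Hence $\dot z=-Q(z-e')+O(\ell\epsilon\exp(-\alpha\tau))$ at time $\tau$, for some $\alpha>0$. By Duhamel's formula, after decreasing $\alpha$, the path $z$ and its velocity are within $O(\ell\epsilon\exp(-\alpha\tau))$ of those of
$$z_i^\circ(\tau)=e_i'+(e_i-e_i')\exp(-\lambda_i\tau).$$

Let $F$ be a smooth function on $\mathcal M$, extended smoothly to $\mathcal O$. The loop has length $O(\ell)$. Iterating $dF=\sum_jH_jF\,dz_j$ along it gives
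$$F(\Psi)-F(\mu)=\sum_{i<j}[H_i,H_j]F(\mu)\cdot\tfrac12\oint(z_i\,dz_j-z_j\,dz_i)+O(\ell^3).$$
The two straight segments contribute nothing to these areas. Evaluating them on $z^\circ$ gives
$$F(\Psi(\mu;c,c'))-F(\mu)=Y(e,e')F(\mu)+O(\ell^2\epsilon),\tag{9}$$
where $Y(e,e')=\sum_{i<j}A_{ij}[H_i,H_j]$ at $\mu$ and
$$2A_{ij}=(1-\gamma_{ij})e_ie_j'-(1+\gamma_{ij})e_je_i'+\gamma_{ij}(e_ie_j+e_i'e_j'),\qquad \gamma_{ij}=\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}.\tag{10}$$
The field $Y(e,e')$ is the quadratic Taylor term of $\Psi$, so it is smooth in $\mu$ and tangent to $\mathcal M$.

Since $\mathbb E\hat\Sigma_t^{-1}$ is a multiple of $\Sigma^{-1}$, the coordinates of $e_t$ in this basis are centred and uncorrelated. Therefore
$$\mathbb E\,Y(e_{t-1},e_t)=0\quad\text{at every fixed }\mu .\tag{11}$$

### D.3 The Effective Generator

Write $\mathcal DF(\mu;c,c')=F(\Psi(\mu;c,c'))-F(\mu)$ and expand it to fourth order in $(c,c')$. Because $F$ is bounded, the remainder is $O(\epsilon^5)$ for all $c,c'$.

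By (9), every monomial in the expansion has degree at least two in $(e,e')$. By (11), the quadratic part has mean zero. Each cubic or quartic monomial has mean $\mathrm{const}\cdot S^{-2}+O(S^{-5/2})$. To see this, condition on the sample covariances. The Gaussian expectation is zero if the degree in $e$ or in $e'$ is odd. Otherwise it is a sum of products of entries of $\sigma^2\hat\Sigma^{-1}/S$. Now use
$$\hat\Sigma^{-1}=\Sigma^{-1}-\Sigma^{-1}(\hat\Sigma-\Sigma)\Sigma^{-1}+O_{L^r}(1/S)$$
and the fact that $\hat\Sigma-\Sigma$ is centred, with covariance exactly proportional to $1/S$. It follows that, uniformly in $\mu$,
$$\mathbb E\,\mathcal DF(\mu;c_{t-1},c_t)=S^{-2}\mathcal A_1F(\mu)+O(S^{-5/2}).\tag{12}$$
Since $\Psi$ moves $\mu$ by $O(\epsilon^2)$, the operator $\mathcal A_1$ has order two. Its coefficients are smooth and $\mathcal A_11=0$.

The point $\mu_{t-1}$ depends on $c_{t-1}$, so we cannot apply (12) directly. Put $\epsilon_t=\sum_{s=t-3}^t|c_s|$. For $t\ge4$, we move the base point back using (9):
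$$\mathcal DF(\mu_{t-1};c_{t-1},c_t)=\mathcal DF(\mu_{t-2};c_{t-1},c_t)+Y(e_{t-2},e_{t-1})Y(e_{t-1},e_t)F(\mu_{t-3})+O(\epsilon_t^5).$$
In each of the first two terms on the right, the base point is independent of the other arguments.

Let $\xi,\xi',\xi''$ be independent matrices whose rows are independent with law $\mathcal N(0,\sigma^2\Sigma^{-1})$, and set
$$\mathcal A=\mathcal A_1+\mathbb E\,Y(\xi,\xi')Y(\xi',\xi'').$$
Take expectations given the first $t-3$ chunks, and use $|\mu_{t-2}-\mu_{t-3}|=O(\epsilon_t^2)$. This yields
$$F(\mu_t)-F(\mu_{t-1})=S^{-2}\mathcal AF(\mu_{t-3})+\upsilon_t+\rho_t,\tag{13}$$
where $\|\rho_t\|_4\le CS^{-5/2}$, $\|\upsilon_t\|_4\le C/S$, and $\upsilon_t$ has mean zero given the first $t-3$ chunks. The $\upsilon_t$ are martingale differences along each residue class modulo 3. So, by Burkholder's inequality, a sum of $n$ consecutive $\upsilon_t$ has $L^4$ norm at most $C\sqrt n/S$.

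**Ellipticity.** At a covector $p$, the principal symbol of $\mathcal A$ is
$$\tfrac12\,\mathbb E\,p(Y(\xi,\xi'))^2+\mathbb E\,p(Y(\xi,\xi'))\,p(Y(\xi',\xi'')).$$
In our basis the coordinates of $\xi$ are independent $\mathcal N(0,\sigma^2)$ variables. The areas (10) for different pairs $\{i,j\}$ are uncorrelated, both at the same step and at consecutive steps. For a single pair,
$$\mathbb EA_{ij}(\xi,\xi')^2=\frac{\sigma^4(2+4\gamma_{ij}^2)}4,\qquad \mathbb EA_{ij}(\xi,\xi')A_{ij}(\xi',\xi'')=\frac{\sigma^4\gamma_{ij}^2}4 .$$
The symbol is therefore
$$\frac{\sigma^4}4\sum_{i<j}(1+3\gamma_{ij}^2)\,p([H_i,H_j])^2 .$$

The fields $\theta\mapsto\theta\hat g$ are combinations of the $H_i$ with smooth coefficients. By Lemma 5, the $H_i$ and the $[H_i,H_j]$ thus span $T_\mu\mathcal O$. The brackets are tangent to $\mathcal M$, while the $H_i$ span a complement of $T_\mu\mathcal M$. So the brackets span $T_\mu\mathcal M$, and $\mathcal A$ is elliptic.

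### D.4 The Two Bounds

Sum (13) with $F$ equal to each entry of $\mu$. The increments at $t=2,3$ are $O(1/S)$ in $L^4$ by (9). For $s,t\le k\le S^2$ we get
$$\|\mu_t-\mu_s\|_4\le C\Big(\frac{\sqrt k}S+\frac k{S^2}\Big)\le\frac{C'\sqrt k}S .$$
By (8), $\|\theta_t-\theta_s\|_4^2\le C(k/S^2+1/S)$. Bound (3) now follows from the identity
$$\bar B_k=\frac1k\sum_tU_tV_t-\frac1{2k^2}\sum_{s,t}(U_t-U_s)(V_t-V_s).$$

For (4), let $\varphi$ be an entry of $\mu$, and let $\Gamma$ be a sign matrix from Lemma 5 that negates its row. The map $\mu\mapsto\Gamma\mu$ preserves $\mathcal M$ and commutes with $\Psi$, and hence with $\mathcal A$. Uniqueness of the constant $\bar\varphi$ gives $\bar\varphi=-\bar\varphi$. So $\mathcal AF=\varphi$ has a smooth solution $F$, which does not depend on $S$.

Sum (13) for this $F$ over $4\le t\le k+3$. The left side telescopes and is bounded, so
$$\Big\|\frac1k\sum_{t=1}^k\varphi(\mu_t)\Big\|_4\le C\Big(\frac{S^2}k+\frac S{\sqrt k}+\frac1{\sqrt S}\Big).$$
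The first term on the right can be dropped. It is dominated by the second when $k\ge S^2$, and otherwise the bound holds because $\varphi$ is bounded. With (8), this gives $\|\bar\theta_k\|_4\le C(S/\sqrt k+S^{-1/2})$. Since $|\bar B_k|\le\frac12|\bar\theta_k|^2$, bound (4) follows. This completes the proof. ∎
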